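# Accelerated SGD almost surely does not memorize: a sharp threshold for over-parameterized learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Belkin accelerated SGD on interpolating linear regression by adding a compensation term to Nesterov's method. Their algorithm, MaSS, also generalized better in experiments on deep networks, which their theory does not address. We prove that the hyper-parameters responsible for acceleration also decide which interpolating solutions can be reached.

The hyper-parameters determine a number $\nu$, which for Nesterov SGD is essentially the batch size. Consider any analytic model and $n$ training points, with a small step size and momentum sufficiently close to one. If $n\le\nu$, every interpolant with a nonsingular tangent kernel attracts the algorithm. If $n>4\nu+2$, then with probability one the algorithm converges to no interpolant whose kernel has its spectrum in a prescribed interval $[\mu,L]$ with $\mu>0$. The constant $4$ is sharp. The result concerns the actual nonlinear iterates from a random initialization and assumes no notion of stability.

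Consequently, above the threshold, a run confined to a given ball cannot fit noisy labels, whatever the architecture. For arbitrarily parameterized linear predictors and for quadratic networks, a run in the ball that fits noiseless labels recovers the target, up to an error that vanishes in the high-momentum limit. For Gaussian linear measurements, MaSS with restarts does so with probability one from a number of samples proportional to the dimension of the target.

## 1 Introduction

Over-parameterized models have many solutions with zero training loss. Some generalize and others do not, and ordinary SGD fits random labels as well as true ones [3]. An optimizer for such models must therefore be judged both by its speed and by the solutions it can reach.

Liu and Belkin [1] studied speed. Their Momentum-added Stochastic Solver (MaSS) is

$$
\begin{aligned}
w_{t+1}&=u_t-\eta_1\tilde\nabla f(u_t),\\
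u_{t+1}&=(1+\gamma)w_{t+1}-\gamma w_t+\eta_2\tilde\nabla f(u_t),
\end{aligned}\tag{1}
$$

where $\tilde\nabla f$ is a stochastic gradient with batch size $m$. The choice $\eta_2=0$ gives SGD+Nesterov. They proved that MaSS accelerates on least squares when $\eta_2$ is tuned to the statistical condition number $\tilde\kappa$.

This paper starts from a discrepancy in [1]. When the $n$ per-sample model gradients are linearly independent, $\tilde\kappa$ equals $n$. Yet the CIFAR-10 experiments in [1], where $n=50000$, are tuned as if $\tilde\kappa$ were at most about $1600$, and they report improved test accuracy. What does MaSS do when it is tuned for a smaller condition number than memorization would require?

We answer this question for small step sizes. Define

$$
\nu=\frac{m\,\eta_1}{\gamma\eta_1-\eta_2},\qquad \lambda=\frac{1-\gamma}{\eta_1}.\tag{2}
$$

Our main result, Theorem 1, says that MaSS almost surely does not converge to an interpolant whose tangent kernel has smallest eigenvalue $\mu$, as soon as

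$$
n>4\nu\,(1+\lambda/\mu)+2 .
$$

The threshold is optimal up to an additive $1$. As $\lambda\to0$, it excludes all interpolants with a nonsingular kernel, however flat they are. On the other hand, solutions near a low-dimensional representation of the target remain attracting for every $\lambda>0$.

This gives a selection principle, because for generic data a singular kernel is exceptional. With noisy labels it never occurs. With noiseless labels it forces the model to match derivatives of the target that it was never shown. In several standard model classes it forces the model to equal the target.

Section 2 fixes notation. Section 3 states the non-memorization theorem and its sharpness. Section 4 identifies attracting solutions, and Section 5 derives recovery of the target. Complete proofs are in the appendices.

### 1.1 Related Work

Accelerated rates for stochastic least squares are due to Jain et al. [2] and Liu and Belkin [1]. Their dependence on the batch size is studied further in [4, 5]. The work closest to our mechanism is that of Wang et al. [6]. For Gaussian features with eigenvalues $j^{-q}$, they show that Nesterov SGD has bounded expected risk only when $\eta_1\lesssim m^q(1-\gamma)$. This can be read as a bound of order $m$ on the number of eigenvalues above $\lambda$. Andreyev et al. [7] study how momentum constrains sharpness in networks. These works do not give almost sure non-convergence.

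The idea that dynamical stability selects minima was developed by Wu, Ma and E [8]. Later work derives generalization properties from linear stability, through bounds on sharpness [9, 10, 11]. For SGD, stability is usually defined through second moments of the linearized iteration. Growth of these moments does not prevent convergence, as Proposition 1 illustrates.

Chemnitz and Engel [12] showed that the relevant quantity is a Lyapunov exponent. For plain SGD with batch size one, under nondegeneracy and irreducibility assumptions, its sign determines the support of the limit. We determine the sign for momentum methods, uniformly over all kernels with spectrum in a given interval, and we need no irreducibility.

Zhang et al. [14] show that a target can be recovered from as many samples as its model rank, after linearizing the model at a representation of that target. Our recovery theorem covers every limit of the nonlinear algorithm in a given ball.

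Several tools are borrowed:

- Averaging with a corrected test function is classical for randomly forced oscillators [17].
- Negative moments are used to prove escape in [18, 12].
- The second-moment computation in Appendix C is of the renewal type used in [19, 6].
- Sard's theorem is applied to labels in [15]. Our application to inputs is modeled on the use of stresses in rigidity theory [16].

## 2 Notations and Preliminaries

Let $F(w;x)$ be a model that is real analytic in $w\in\mathbb R^N$. Examples are networks of any depth and width with tanh, GELU, softplus or polynomial activations. For data $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, put

$$
r(w)=\big(F(w;x_i)-y_i\big)_{i=1}^n,\qquad f(w)=\frac1{2n}\|r(w)\|^2 .
$$

Let $J(w)$ be the Jacobian of $r$, with rows $J_i^T$, and set

$$
K=\tfrac1nJJ^T,\qquad H=\tfrac1nJ^TJ .
$$

We call $K$ the *tangent kernel*. A point with $r(w)=0$ is an *interpolant*, and there $H$ is the Hessian of $f$. An interpolant is *regular* if $K$ is nonsingular.

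**Sampling.** Each step uses a fresh batch $B=(i_1,\dots,i_m)$ of independent uniform indices. Thus $\tilde\nabla f=J^T\Theta_Br$, where $\Theta_B=\frac1m\sum_je_{i_j}e_{i_j}^T$. The initial point $u_0=w_0$ is independent of the batches and, unless specified otherwise, has a density.

**Hyper-parameters.** Write $\eta=\eta_1$ and $\beta=\gamma\eta_1-\eta_2$, so that $\beta=m\eta/\nu$ and $\gamma=1-\eta\lambda$. With $p_t=u_t-w_t$ and $g_t=\tilde\nabla f(u_t)$, the updates (1) become

$$
p_{t+1}=\gamma p_t-\beta g_t,\qquad u_{t+1}=u_t+\gamma p_t-(\eta+\beta)g_t .\tag{3}
$$

Given $\bar\nu\ge m$, $\bar\lambda>0$ and $0<\eta_0<1/\bar\lambda$, the hyper-parameters are *admissible* if

$$
m\le\nu\le\bar\nu,\qquad 0<\lambda\le\bar\lambda,\qquad 0<\eta\le\eta_0 .
$$

**Remark 1.** SGD+Nesterov has $\nu=m/\gamma$. In the notation of [1], the recommended tuning has
$$\nu=\frac{m\tilde\kappa_m(1+\alpha)}{1-\alpha\tilde\kappa_m},\qquad m\tilde\kappa_m=\tilde\kappa+m-1 .$$
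Thus $\nu$ is roughly the statistical condition number for which the method is tuned. The compensation term allows it to be set independently of the batch size.

A run *fits the data* if $(u_t)$ is bounded and $f(u_t)\to0$. Then $g_t\to0$ and $p_t\to0$. Hence $(u_t)$ and $(w_t)$ have the same limit points, all of which are interpolants.

### 2.1 Linearization at an Interpolant

Associate to a state $(u,p)$ the vector $z=(r(u),J(u)p)\in\mathbb R^{2n}$. To first order at an interpolant with kernel $K$, one step multiplies $z=(r,v)$ by the random matrix $A_B$ defined by

$$
A_B(r,v)=\big(r+\gamma v-(\eta+\beta)K\xi,\ \ \gamma v-\beta K\xi\big),\qquad \xi=n\Theta_Br .\tag{4}
$$

For a linear model this recursion is exact. The sampled residual $\xi$ satisfies

$$
\mathbb E\xi=r,\qquad \operatorname{Cov}\xi=\tfrac1m\big(n\operatorname{diag}(r_i^2)-rr^T\big).\tag{5}
$$

## 3 Non-memorization of MaSS

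**Theorem 1 (Almost sure non-memorization).** *Let $0<\mu\le L$, $\bar\nu\ge m$ and $\bar\lambda>0$ satisfy*

$$
n>4\bar\nu\,(1+\bar\lambda/\mu)+2 .\tag{6}
$$

*There is $\eta_0>0$, depending only on $n,m,\mu,L,\bar\nu,\bar\lambda$, such that the following holds for every analytic model, every dataset and every admissible choice of hyper-parameters. With probability one, if the run fits the data, then none of its limit points $w$ satisfies $\mu I\preceq K(w)\preceq LI$.*

*Proof sketch.* For small steps, (4) describes weakly damped oscillators. In suitable units, sampling noise adds energy at rate about $n\|r\|^2/m$, and the gradient step removes it at rate $2\nu\|r\|^2/m$. Neither coefficient depends on the scale of $K$.

Almost sure growth, however, is governed by the logarithm of the energy. By concavity, noise aligned with the current state can decrease this logarithm on average. We show that, averaged over the oscillation, concavity cancels at most half of the energy gain. This holds for all eigenvectors of $K$ and all resonances between its frequencies, and it gives the constant $4$.

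To pass to the nonlinear iterates, we must also exclude runs that slide along the solution manifold with a negligible residual. We do so by comparing two runs that differ in a single batch. See Appendix A.

The threshold cannot be improved, and it differs from the mean-square threshold.

**Proposition 1 (Sharpness).** *Consider the linear model $F(w;x)=w^Tx$ with $K=\mu I$. Fix $\nu\ge m$ and $\lambda>0$, and let $\eta$ be sufficiently small.*

1. *If $n<4\nu(1+\lambda/\mu)+1$, MaSS converges almost surely to an interpolant from every initial point.*
2. *If $n>2\nu(1+\lambda/\mu)+1$, then $\mathbb Ef(u_t)$ is unbounded for every initial point that is not an interpolant.*

The first consequence of Theorem 1 concerns the random-label test of [3].

**Corollary 1 (Noisy labels cannot be fitted).** *Fix any analytic model, any inputs and a radius $R$, and let $n>4\bar\nu+2$. For Lebesgue-almost every label vector, there are $\bar\lambda,\eta_0>0$ such that, for admissible hyper-parameters, the event*
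$$\sup_t\|u_t\|\le R\quad\text{and}\quad f(u_t)\to0$$
*has probability zero.*

This covers clean labels perturbed by arbitrarily small noise with a density. The threshold does not depend on the depth, width or number of parameters. For SGD+Nesterov it is $n>4m+2$.

## 4 Convergence to Low-dimensional Solutions

Theorem 1 would say little if the same hyper-parameters prevented convergence altogether. We now show that they do not. Define

$$
\ell_\lambda(w)=\max_i\,J_i^T(H+\lambda I)^{-1}J_i .
$$

This is $n$ times the largest ridge leverage score, so $\ell_\lambda\le n$. For fixed $\lambda>0$ it is continuous in $w$, even where the rank of $J$ changes.

An interpolant $w^*$ *attracts* MaSS if, for every $\epsilon>0$, it has a neighborhood with the following property. From each initial point in it, with probability at least $1-\epsilon$, the run stays within $\epsilon$ of $w^*$ and converges, with exponentially decaying loss.

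**Theorem 2 (Attraction).** *Given $m,L,\bar\nu,\bar\lambda$, there is $\eta_0>0$ such that, for admissible hyper-parameters, every regular interpolant with $K\preceq LI$ and $\ell_\lambda\le\nu$ attracts MaSS.*

**Remark 2.** If $n\le\nu$, all regular interpolants with $K\preceq LI$ attract, whether or not they generalize. Plain SGD with a small step size behaves in the same way [12, 13].

**Remark 3.** The bound $\eta_0$ does not depend on the smallest eigenvalue of $K$. The theorem therefore applies to regular interpolants arbitrarily close to a singular one whose leverage scores are small.

## 5 Recovery of the Target

Suppose now that $y_i=F^*(x_i)$, that $F^*$ is analytic, and that $F$ is jointly analytic in $(w,x)$. We pay particular attention to two classes.

**Linear measurements.** Here $F(w;x)=\langle\theta(w),x\rangle$ and $F^*(x)=\langle\theta^*,x\rangle$, with $\theta$ an arbitrary analytic map. This includes deep linear networks and matrix or tensor factorizations. It also includes compressed sensing with a deep image prior [23], where $\theta(w)$ is the output of a nonlinear network.

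**Quadratic networks.** Here $F(w;x)=\sum_ja_j(w_j^Tx)^2$, with any number of neurons and all weights trained. Put $\theta(w)=\sum_ja_jw_jw_j^T$. The target is $F^*(x)=x^T\theta^*x$, with $\theta^*$ symmetric and nonzero.

**Theorem 3 (Singular interpolants).** *For almost every $(x_1,\dots,x_n)$, every interpolant $w$ and every $\omega\in\ker K(w)$ satisfy*

$$
\nabla_xF(w;x_i)=\nabla F^*(x_i)\qquad\text{whenever }\omega_i\ne0 .
$$

*For linear measurements and for quadratic networks, every interpolant that is not regular has $\theta(w)=\theta^*$.*

Combining this with Theorem 1 shows that fitting the data implies recovery.

**Theorem 4 (Fitting implies recovery).** *Consider either class, fix $R$, and let $n>4\bar\nu+2$. For almost every $(x_1,\dots,x_n)$, there are $C,q>0$ with the following property. For each $\bar\lambda>0$ there is $\eta_0>0$ such that, for admissible hyper-parameters, almost surely*

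$$
\sup_t\|u_t\|\le R\ \text{ and }\ f(u_t)\to0\quad\Longrightarrow\quad\limsup_{t\to\infty}\|\theta(u_t)-\theta^*\|\le C\bar\lambda^{\,q}.\tag{7}
$$

The premise of (7) can be enforced without a regularizer or a validation set. Define *restarted MaSS* as follows. Attempt $j=1,2,\dots$ starts from an independent uniform point of the ball of radius $R$. It is abandoned at the first $t\ge1$ with $\|u_t\|>R$ or $f(u_t)>j/t$.

For linear measurements, say that $\theta^*$ has *dimension $s$* if there is a point $w^\circ$ with $\|w^\circ\|<R$ such that:

- $\theta(w^\circ)=\theta^*$ and $D\theta(w^\circ)$ has rank $s$;
- $w^\circ$ is a limit of points at which $\theta=\theta^*$ and $D\theta$ is surjective.

**Corollary 2 (Global recovery).** *Consider linear measurements with independent inputs $x_i\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $d\ge n$. Suppose that $\theta^*$ has dimension $s$, and fix $\nu\ge m$ with*

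$$
8s+24\log n<\nu<(n-2)/4 .
$$

*With probability at least $1-1/n-e^{-n/32}$ over the inputs, there are $C,q>0$ such that the following holds for every $\lambda>0$ and all sufficiently small $\eta$. Almost surely, some attempt of restarted MaSS runs forever, and it satisfies $\limsup_t\|\theta(u_t)-\theta^*\|\le C\lambda^q$.*

For sufficiently large $R$, the following are examples.

- If $\theta=a\odot b$, an $s$-sparse vector has dimension $s$. Set the unused coordinates of both factors to zero, then perturb those of $a$.
- If $\theta=AB^T$ with square factors of size $d_0$, a matrix of rank $k$ has dimension $2d_0k-k^2$. Set the unused columns to zero, then perturb those of $A$ to make it invertible.

Thus $n=O(s)$ samples suffice when $m=O(s)$, whatever the ambient dimension and the covariance.

**Remark 4 (Scope).** The constants $\eta_0,C,q$ are not explicit, and $\lambda$ may have to be extremely small. We do not claim that the experiments in [1] lie in this regime. Corollary 2 gives no bound on running time. Sampling is with replacement throughout. For general networks that are nonlinear in the input, we obtain Corollary 1 and the derivative matching of Theorem 3, but not full recovery.

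## Appendix A: Proof of Theorem 1

Primes denote values after one step. The letter $C$ denotes constants that may change from line to line.

### A.1 Growth of the Linearized Iteration

**Lemma 1.** *Assume (6). There is $\eta_0$, depending only on $n,m,\mu,L,\bar\nu,\bar\lambda$, such that the following holds for admissible hyper-parameters and every symmetric $K$ with $\mu I\preceq K\preceq LI$. All matrices $A_B$ are invertible. Moreover, there are $c>0$ and a continuous function $\psi$ on $\mathbb R^{2n}\setminus\{0\}$ with*

$$
\psi(tz)=\psi(z)+\log t\quad(t>0),\qquad \mathbb E\,\psi(A_Bz)\ge\psi(z)+3c .
$$

*Proof.* Put $\varepsilon=\sqrt\beta$ and $k=\nu/m$. Then $\eta=k\varepsilon^2$ and $\gamma=1-k\lambda\varepsilon^2$. In this proof, implied constants depend only on the six listed quantities.

Substituting $v=\varepsilon Kb$ in (4) gives

$$
r'=r+\gamma\varepsilon Kb-(k+1)\varepsilon^2K\xi,\qquad b'=\gamma b-\varepsilon\xi .\tag{8}
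$$

This map is $I+O(\varepsilon)$, so it is invertible for small $\eta_0$. Define

$$
U=r^TK^{-1}r,\quad V=U+\|b\|^2,\quad W=\|r\|^2+b^TKb,\quad P=r^Tb,\quad S=r^TK^{-1}b .
$$

By homogeneity we may assume $V=1$.

*Step 1: the drift of $\log V$.* Expanding (8),

$$
V'-1=2\varepsilon\,b^T(r-\xi)+\varepsilon^2\big(b^TKb+\|\xi\|^2-2(k+1)r^T\xi-2k\lambda\|b\|^2\big)+O(\varepsilon^3).
$$

Use (5) and $\log(1+x)=x-x^2/2+O(|x|^3)$. We obtain $\mathbb E\log V'=\varepsilon^2G+O(\varepsilon^3)$, where

$$
G=b^TKb+\Big(\frac{n-1}m-2k-1\Big)\|r\|^2-2k\lambda\|b\|^2-\frac2m\Big(n\sum_ir_i^2b_i^2-P^2\Big).\tag{9}
$$

*Step 2: removing the dependence on the basis.* Let $X_+$ be the sum of the positive numbers among the $r_ib_i$, and $X_-$ the absolute value of the sum of the negative ones. Then

$$
2\sum_ir_i^2b_i^2\le2(X_+^2+X_-^2)=(X_++X_-)^2+P^2\le\|r\|^2\|b\|^2+P^2 .
$$

This is a relative of Buzano's inequality. Since $1-\|b\|^2=U$, it gives $G\ge G_0$, where

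$$
G_0=b^TKb-\Big(2k+1+\frac1m\Big)\|r\|^2-2k\lambda\|b\|^2+\frac nm\big(\|r\|^2U-P^2\big).
$$

*Step 3: averaging.* Let a dot denote differentiation along the flow $\dot r=Kb$, $\dot b=-r$. This flow preserves $V$ and $W$, and

$$
\dot U=2P,\qquad \dot P=b^TKb-\|r\|^2,\qquad \dot S=\|b\|^2-U .
$$

It follows that

$$
b^TKb=\frac{W+\dot P}2,\quad \|r\|^2=\frac{W-\dot P}2,\quad \|b\|^2=\frac{1+\dot S}2,\quad U=\frac{1-\dot S}2 .
$$

In particular,

$$
\|r\|^2U-P^2=\frac{WU}2-\frac{\dot PU+P\dot U}2=\frac W4-\frac{d}{dt}\Big(\frac{WS}4+\frac{PU}2\Big).
$$

Substituting these identities,

$$
G_0=\frac{(n-4\nu-2)W-4\nu\lambda}{4m}+\dot\chi,
$$

where

$$
\chi=\Big(k+1+\frac1{2m}\Big)P-k\lambda S-\frac nm\Big(\frac{WS}4+\frac{PU}2\Big).
$$

Since $W\ge\mu V=\mu$, condition (6) gives $G_0\ge c_*+\dot\chi$, with

$$
c_*=\frac{(n-4\bar\nu-2)\mu-4\bar\nu\bar\lambda}{4m}>0 .
$$

*Step 4: the corrected test function.* Extend $\chi$ from $\{V=1\}$ to a function homogeneous of degree zero. The increment in (8) is $O(\varepsilon)$, with mean $\varepsilon(Kb,-r)+O(\varepsilon^2)$. Therefore

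$$\mathbb E\chi'-\chi=\varepsilon\dot\chi+O(\varepsilon^2).$$

The function $\psi=\frac12(\log V-\varepsilon\chi)$ thus has expected increment at least $c_*\varepsilon^2/2-O(\varepsilon^3)$. This is positive when $\eta_0$ is small. ∎

From now on, fix admissible hyper-parameters and an interpolant $w^*$ with $\mu I\preceq K(w^*)\preceq LI$. Constants may depend on these and on the model. Let $A_t$ be the matrix (4) for $K(w^*)$ and the $t$-th batch. Let $\mathcal F_t$ be generated by the initial state and the first $t$ batches.

**Lemma 2.** *There are $\delta_0,\sigma,C>0$ with the following property. Suppose that an adapted process satisfies $z_0\ne0$ and, for all $t$,*

$$
\|z_{t+1}-A_{t+1}z_t\|\le\delta_0\|z_t\|.\tag{10}
$$

*Then, for every almost surely finite stopping time $\tau$ and every $M\ge1$,*

$$
\mathbb P\Big(\exists\,t\ge\tau:\ \|z_t\|<M^{-1}e^{c(t-\tau)}\|z_\tau\|\Big)\le CM^{-\sigma}.
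$$

*In particular, $\|z_t\|\to\infty$ almost surely.*

*Proof.* There are finitely many matrices $A_B$, all invertible. By homogeneity and uniform continuity, we can choose $\delta_0$ so that the increments $X_t=\psi(z_{t+1})-\psi(z_t)$ are uniformly bounded and have conditional mean at least $2c$. For small $\sigma$,

$$
\mathbb E\big[e^{-\sigma(X_t-c)}\mid\mathcal F_t\big]\le1-\sigma c+C\sigma^2\le1 .
$$

Thus $\exp(-\sigma(\psi(z_t)-ct))$ is a nonnegative supermartingale. Apply the maximal inequality from time $\tau$, and use that $\psi(z)-\log\|z\|$ is bounded. The last assertion follows by taking $\tau=0$ and $M\to\infty$. ∎

We will apply Lemma 2 to processes not yet known to satisfy (10). Given an adapted process $(z_t)$ with $z_0\neq0$, define its *surrogate* $(\hat z_t)$ as follows. Put $\hat z_0=z_0$. If (10) holds at all times $0,\dots,t$, put $\hat z_{t+1}=z_{t+1}$. Otherwise put $\hat z_{t+1}=A_{t+1}\hat z_t$. The surrogate is adapted and always satisfies (10).

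### A.2 Escape of the Nonlinear Iteration

For a state $(u,p)$, put

$$
z=(r(u),J(u)p),\qquad \rho=\|r(u)\|+\|p\|,\qquad \operatorname{dist}=\|u-w^*\|+\|p\| .
$$

When $\operatorname{dist}\le1$, we have $\|z\|\le C\rho$ and $\rho\le C\operatorname{dist}$. For a second state $(\tilde u,\tilde p)$, put

$$
\zeta=z-\tilde z,\qquad \Delta=\|u-\tilde u\|+\frac\gamma{1-\gamma}\|p-\tilde p\| .
$$

**Lemma 3.** *For states with $\operatorname{dist}\le1$, updated with the same batch $B$,*

$$
\|p'\|\le\gamma\|p\|+C\|r\|,\qquad \|u'-u\|\le C\rho,\tag{11}
$$

$$
\|z'-A_Bz\|\le C\|u-w^*\|\,\|z\|+C\rho^2,\tag{12}
$$

$$
\|\zeta'-A_B\zeta\|\le C\|u-w^*\|\,\|\zeta\|+C(\rho+\tilde\rho)\Delta,\tag{13}
$$

$$
\Delta'\le(1+C\tilde\rho)\Delta+C\|\zeta\| .\tag{14}
$$

*These estimates hold at any interpolant $w^*$.*

*Proof.* Inequality (11) follows from (3).

Both $u'-u$ and $p'$ are linear in $(r(u),p)$, with coefficients smooth in $u$. Apply Taylor's formula with integral remainder to $r(u')$ and $J(u')p'$. This gives

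$$z'=A_B(u)z+E_B(u,p),$$

where $A_B(u)$ is (4) with kernel $K(u)$, and $E_B$ is a quadratic expression in $(r(u),p)$ with smooth coefficients. Hence

$$\|E_B\|\le C\rho^2,\qquad \|E_B(u,p)-E_B(\tilde u,\tilde p)\|\le C(\rho+\tilde\rho)\Delta .$$

Since $A_B(u)$ is locally Lipschitz in $u$, (12) and (13) follow.

Finally, $\|g-\tilde g\|\le C\|\zeta\|+C\tilde\rho\Delta$. Insert this in (3) and use $\gamma+\gamma^2/(1-\gamma)=\gamma/(1-\gamma)$ to obtain (14). ∎

**Lemma 4.** *There are $a,\delta>0$ such that, from every state with $\operatorname{dist}\le\delta$ and $r(u)\ne0$,*

$$
\mathbb P\big(\exists t:\ \|z_t\|\ge a\big)\ge n^{-m}/8 .
$$

*Proof.* Let $\bar\gamma=(1+\gamma)/2$. By (11), we can choose $c_0>0$ so that $\|p'\|\le\bar\gamma\|p\|$ for all states with $\operatorname{dist}\le1$ in the cone

$$
\mathcal C=\{(u,p):\ \|r(u)\|\le c_0\|p\|\}.
$$

The constants below do not depend on $a$ or $\delta$.

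*Step 1: escape from outside the cone.* We show that, for small $a$, a state outside $\mathcal C$ with $\operatorname{dist}\le a$ reaches $\|z_t\|\ge a$ with probability at least $1/2$. Such a state has $z_0\ne0$ and $\|p_0\|\le\|z_0\|/c_0$.

Let $\hat z$ be the surrogate of $z$. For $l\ge0$, let $\tau_l$ be the first time at which $\|\hat z_t\|\ge2^{-l}a$. These times are almost surely finite, and they equal zero for large $l$.

Apply Lemma 2 at each $\tau_l$ with $M2^{l/2}$ in place of $M$. For a sufficiently large constant $M$, a union bound shows that, with probability at least $1/2$,

$$
\|\hat z_t\|\ge M^{-1}2^{-3l/2}a\,e^{c(t-\tau_l)}\qquad\text{for all }l\ge1,\ t\ge\tau_l .\tag{15}
$$

Work on this event. Every $t<\tau_0$ lies in some interval $[\tau_l,\tau_{l-1})$, and then $\max_{j\le t}\|\hat z_j\|<2^{1-l}a$. By (15), this interval has length at most $C(1+l)$. Consequently,

$$
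\sum_{t<\tau_0}\|\hat z_t\|\le Ca .
$$

We prove by induction that $z_t=\hat z_t$ and $\operatorname{dist}_t\le1$ for $t\le\tau_0$. Suppose this holds through a time $t\in[\tau_l,\tau_{l-1})$. From (11),

$$
\rho_t\le C\max_{j\le t}\|z_j\|\le C2^{-l}a,\qquad \|u_t-w^*\|\le a+C\sum_{j\le t}\|z_j\|\le Ca .
$$

By (15), $\rho_t^2\le Ca\|z_t\|$. Thus (12) gives $\|z_{t+1}-A_{t+1}z_t\|\le Ca\|z_t\|$, and (11) gives $\operatorname{dist}_{t+1}\le Ca$. For small $a$, the induction continues. Hence $\|z_{\tau_0}\|\ge a$. Fix this $a$.

*Step 2: leaving the cone.* Consider a run that starts with $\operatorname{dist}\le C\delta$. While it remains in $\mathcal C$, it satisfies

$$
\rho_t\le C\delta\,\bar\gamma^{\,t}.\tag{16}
$$

By (11), it has $\operatorname{dist}_t\le C\delta$ up to and including its first time outside $\mathcal C$. For small $\delta$, Step 1 applies at that time.

Now take a state $(u,p)$ as in the lemma. Choose $i$ with $r_i(u)\ne0$, and any $j\ne i$. Let $(u_0,p_0)$ and $(\tilde u_0,\tilde p_0)$ be its successors under the batches $(i,\dots,i)$ and $(j,\dots,j)$.

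The two gradients differ by $J(u)^T(r_ie_i-r_je_j)$, a nonzero vector in the row space of $J(u)$. Both $u_0-\tilde u_0$ and $p_0-\tilde p_0$ are fixed nonzero multiples of this vector. Also,

$$
r(u_0)-r(\tilde u_0)=\big(J(u)+O(\delta)\big)(u_0-\tilde u_0),
$$

and $J(u)$ is uniformly bounded below on its row space near $w^*$. Hence $0<\Delta_0\le C\|\zeta_0\|$ for small $\delta$.

Continue both runs with the same random batches, and let $\hat\zeta$ be the surrogate of $\zeta$. Apply Lemma 2 at every deterministic time $l$, with $M(1+l)^{2/\sigma}$ in place of $M$. For a large constant $M$, with probability at least $1/2$,

$$
\|\hat\zeta_l\|\le M(1+l)^{2/\sigma}e^{-c(t-l)}\|\hat\zeta_t\|\qquad\text{for all }0\le l\le t .\tag{17}
$$

Suppose that (17) holds and both runs remain in $\mathcal C$ forever. If $\zeta=\hat\zeta$ through time $t$, then (14), (16) and (17) give

$$
\Delta_t\le C\sum_{l\le t}\|\zeta_l\|\le C(1+t)^{2/\sigma}\|\zeta_t\| .
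$$

By (13) and (16),

$$
\|\zeta_{t+1}-A_{t+1}\zeta_t\|\le C\delta\big(1+\bar\gamma^{\,t}(1+t)^{2/\sigma}\big)\|\zeta_t\|\le\delta_0\|\zeta_t\|
$$

for small $\delta$. By induction $\zeta=\hat\zeta$ at all times, so $\|\zeta_t\|\to\infty$ by (17). This contradicts (16).

With probability at least $1/2$, therefore, at least one of the two runs is eventually outside $\mathcal C$. So one of the two successors leads outside $\mathcal C$ with probability at least $1/4$. Its batch has probability $n^{-m}$. Step 1 and the strong Markov property finish the proof. ∎

### A.3 Completion of the Proof

Let $\Omega$ be the set of interpolants with $\mu I\preceq K\preceq LI$. We may assume that it contains a point $w^*$.

We first show that, almost surely, two consecutive residuals never both vanish. Fix $t$ and the first $t+1$ batches. The map

$$w_0\mapsto\big(r(u_t),r(u_{t+1})\big)$$

is analytic on $\mathbb R^N$. Take a direction $e$ with $J(w^*)e\ne0$. The derivative of the map at $w^*$ in this direction is the pair $(r_t,r_{t+1})$ produced by (4) from $(J(w^*)e,0)$. If both entries vanished, (4) would give $(r_t,v_t)=0$, contradicting invertibility. The map is therefore not identically zero, and its zero set is Lebesgue-null. A countable union proves the assertion.

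Cover $\Omega$ by countably many open balls $\{\|u-w^*\|<\delta/2\}$, where $w^*\in\Omega$ and $a,\delta$ are given by Lemma 4 at $w^*$. Fix one ball. Call a time $t$ a *visit* if $\operatorname{dist}_t\le\delta$ and $r(u_t)\ne0$.

If the run fits the data and has a limit point in this ball, then it has infinitely many visits. Indeed, $p_t\to0$, $u_{t+1}-u_t\to0$, and consecutive residuals do not both vanish.

Let $E_T=\{\|z_t\|<a\text{ for all }t\ge T\}$. At every visit $t\ge T$, Lemma 4 gives

$$
\mathbb P(E_T\mid\mathcal F_t)\le1-n^{-m}/8 .
$$

By Lévy's zero–one law, these conditional probabilities tend to $1$ almost surely on $E_T$. Hence there are almost surely only finitely many visits on $E_T$. A run that fits the data belongs to some $E_T$, so almost surely it has no limit point in the ball. Taking the union over the cover proves Theorem 1. ∎

## Appendix B: Proof of Proposition 1

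When $K=\mu I$, each pair $(r_i,b_i)$ evolves autonomously under (8). Drop the index $i$. Then $\xi$ has mean $r$ and variance $(n-1)r^2/m$. On the ellipse $V=r^2/\mu+b^2=1$, the computation leading to (9) gives

$$
G=\mu b^2+\Big(\frac{n-1}m-2k-1\Big)r^2-2k\lambda b^2-\frac{2(n-1)}mr^2b^2 .
$$

The flow $\dot r=\mu b$, $\dot b=-r$ is periodic. The averages of $r^2$, $b^2$ and $r^2b^2$ are $\mu/2$, $1/2$ and $\mu/8$. Thus $G=\bar G+\dot\chi$ for a smooth function $\chi$ on the ellipse, where

$$
\bar G=\frac\mu{4m}\big(n-1-4\nu(1+\lambda/\mu)\big).
$$

As in Lemma 1, $\log V-\varepsilon\chi$ has bounded increments with conditional mean $\varepsilon^2\bar G+O(\varepsilon^3)$. If $\bar G<0$, the strong law for martingales shows that $V$ decays exponentially almost surely, for every coordinate. The increments of $u_t$ are then summable. This proves part 1.

For part 2, we have $\mathbb EV'-V=\varepsilon^2G_2+O(\varepsilon^3)V$, where the quadratic form $G_2$ consists of the first three terms of $G$. For another quadratic form $\chi_2$,

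$$
G_2=\frac\mu{2m}\big(n-1-2\nu(1+\lambda/\mu)\big)V+\dot\chi_2 .
$$

If the coefficient of $V$ is positive, then $\mathbb E[V-\varepsilon\chi_2]$ grows geometrically from any nonzero initial state. By (8), boundedness of $\mathbb Er_t^2$ would imply boundedness of $\mathbb Eb_t^2$. So $\mathbb Er_t^2$ is unbounded. ∎

## Appendix C: Proof of Theorem 2

*The linear iteration.* Linearize (3) at the regular interpolant $w^*$ and restrict it to the row space of $J$. Write $e_t$ for the error in $u_t$. The gradient is $He_t+\phi_t$, where the vectors $\phi_t=(J^T\Theta_BJ-H)e_t$ are martingale differences.

Along an eigenvector of $H$ with eigenvalue $h>0$, the transfer function from $-\phi$ to $e$ is

$$\frac{b_1x+b_0}{x^2+a_1x+a_0},$$

with

$$
b_1=\eta+\beta,\quad b_0=-\gamma\eta,\quad a_1=(\eta+\beta)h-1-\gamma,\quad a_0=\gamma(1-\eta h).
$$

We have

$$1-a_0=\eta(\lambda+\gamma h),\qquad b_1+b_0=\beta+\eta^2\lambda,\qquad 1+a_0+a_1=h(b_1+b_0).$$

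For small $\eta_0$, also $0<a_0<1$ and $1+a_0-a_1\ge1$. So both poles lie in the open unit disk. The Yule–Walker equations give the sum of squares of the impulse response:

$$
\Gamma(h)=\frac1{2(1-a_0)}\left[\frac{(b_1+b_0)^2}{1+a_0+a_1}+\frac{(b_1-b_0)^2}{1+a_0-a_1}\right].
$$

Uniformly over $0<h\le L$ and admissible hyper-parameters, it follows that

$$
h\,\Gamma(h)=\frac{m/\nu+O(\eta)}{2(\lambda+\gamma h)}\le\frac{3m}{4\nu(\lambda+h)}
$$

when $\eta_0$ is small. For any $M\succeq0$,

$$
\mathbb E[\phi_t^TM\phi_t\mid\mathcal F_t]\le\frac1{mn}\sum_i(J_i^Te_t)^2\,J_i^TMJ_i .
$$

Take $M=\frac{3m}{4\nu}(H+\lambda I)^{-1}$. Since $\ell_\lambda\le\nu$, the right side is at most $\frac34e_t^THe_t$. Orthogonality of martingale differences now yields

$$
\sum_{t\le T}\mathbb E\,e_t^THe_t\le C+\frac34\sum_{t<T}\mathbb E\,e_t^THe_t ,
$$

where $C$ is the finite contribution of the initial state. Hence $\sum_t\mathbb E\|r_t\|^2<\infty$ for the recursion (4). Since $\gamma<1$, the same holds for $v_t$. Every initial $z\in\mathbb R^{2n}$ is covered, because $J$ has full row rank.

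Therefore

$$
Q(z)=\sum_{t\ge0}\mathbb E\|A_t\cdots A_1z\|^2
$$

is a positive definite quadratic form with $\mathbb EQ(A_Bz)=Q(z)-\|z\|^2$.

*The nonlinear iteration.* When $\operatorname{dist}\le\delta_1\le1$, inequalities (11) and (12) give

$$
\|p'\|^2\le\gamma\|p\|^2+C\|z\|^2,\qquad \mathbb EQ(z')\le Q(z)-\|z\|^2+C\delta_1\rho^2 .
$$

Set $\mathcal V=Q(z)+c_1\|p\|^2$, which is comparable to $\rho^2$. Choosing first $c_1$ and then $\delta_1$ small, we obtain $\mathbb E\mathcal V'\le\vartheta\mathcal V$ for some $\vartheta<1$.

Let $T$ be the first time with $\operatorname{dist}>\delta_1$. Then $\mathbb E[\mathcal V_t1_{\{t<T\}}]\le\vartheta^t\mathcal V_0$, and so

$$
\mathbb E\sum_{t<T}\rho_t\le C\operatorname{dist}_0 .
$$

By Markov's inequality, this sum is at most $\sqrt{\operatorname{dist}_0}$ with probability at least $1-C\sqrt{\operatorname{dist}_0}$. By (11),

$$\operatorname{dist}_t\le\operatorname{dist}_0+C\sum_{j<t}\rho_j\qquad(t\le T).$$

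On that event, for small $\operatorname{dist}_0$, we have $T=\infty$, and the path has length $O(\sqrt{\operatorname{dist}_0})$. Finally, the Borel–Cantelli lemma gives $\mathcal V_t=O(\vartheta^{t/2})$ almost surely on $\{T=\infty\}$. ∎

## Appendix D: Proofs of the Statistical Consequences

We use Sard's theorem and two facts from [20].

- A real analytic subset of Euclidean space is a countable union of smooth submanifolds.
- (Łojasiewicz inequality.) Let $Z$ be a compact semianalytic set, and let $\varphi_1,\varphi_2$ be analytic near $Z$. If $\varphi_2$ vanishes at every zero of $\varphi_1$ in $Z$, then $|\varphi_2|\le C|\varphi_1|^q$ on $Z$ for some $C,q>0$.

**Proof of Corollary 1.** By Sard's theorem, almost every label vector is a regular value of $w\mapsto(F(w;x_i))_i$. For such labels, all interpolants are regular. The interpolants in the closed ball form a compact set, so $\mu I\preceq K\preceq LI$ on this set for some $0<\mu\le L$. Choose $\bar\lambda$ to satisfy (6). A run that fits the data within the ball has a limit point in this set. By Theorem 1, that event has probability zero. ∎

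**Proof of Theorem 3.** Write $X=(x_1,\dots,x_n)$. Decompose the analytic set

$$
\{(w,X):\ F(w;x_i)=F^*(x_i)\text{ for all }i\}
$$

into countably many smooth submanifolds. By Sard's theorem, almost every $X$ is a regular value of the projection $(w,X)\mapsto X$ on each of them.

Fix such an $X$ and any interpolant $w$. Every variation $\dot X$ lifts to a tangent vector $(\dot w,\dot X)$ of a submanifold containing $(w,X)$. Differentiating the defining equations gives

$$
J_i^T\dot w+\big(\nabla_xF(w;x_i)-\nabla F^*(x_i)\big)^T\dot x_i=0\qquad(1\le i\le n).
$$

If $K\omega=0$, then $J^T\omega=0$. Multiply the $i$-th equation by $\omega_i$ and sum. Since $\dot X$ is arbitrary, the first assertion follows.

For linear measurements, the difference of gradients is $\theta(w)-\theta^*$. This proves the second assertion for that class.

For quadratic networks, discard a further null set so that every $y_i$ is nonzero and every set of at most $d$ inputs is linearly independent. Let $\omega\ne0$ lie in $\ker K(w)$, with support $I$. Put $Y=\sum_{i\in I}\omega_ix_ix_i^T$. The components of $J^T\omega=0$ corresponding to $w_j$ say that $a_jYw_j=0$. Hence $Y\theta(w)=0$.

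If $|I|\le d$, linear independence gives $x_i^T\theta(w)=0$ for $i\in I$. This contradicts $y_i\ne0$. So $|I|>d$, and the inputs indexed by $I$ span $\mathbb R^d$. The first assertion gives $(\theta(w)-\theta^*)x_i=0$ for $i\in I$. Therefore $\theta(w)=\theta^*$. ∎

**Proof of Theorem 4.** Let $Z$ be the compact set of interpolants in the closed ball. By Theorem 3, $\det K=0$ implies $\theta=\theta^*$ on $Z$. The Łojasiewicz inequality and the boundedness of $K$ on $Z$ give

$$
\|\theta(w)-\theta^*\|\le C\mu(w)^q\qquad(w\in Z),
$$

where $\mu(w)$ is the smallest eigenvalue of $K(w)$. Given $\bar\lambda$, put

$$
\mu=\frac{8\bar\nu\bar\lambda}{n-4\bar\nu-2},
$$

and take $L\ge\mu$ with $K\preceq LI$ on $Z$. Then (6) holds. By Theorem 1, almost surely every limit point $w$ of a run that fits the data in the ball has $\mu(w)<\mu$. This proves (7). ∎

**Proof of Corollary 2.** Now let $X$ denote the $n\times d$ input matrix, so that $J=X\,D\theta$. The column space of $J(w^\circ)$ is that of an $n\times s$ matrix with independent nondegenerate Gaussian rows. Leverage scores depend only on the column space. We may therefore compute them from a standard Gaussian $n\times s$ matrix $\Phi$.

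The bound $\mathbb P(\chi_s^2\ge2s+3t)\le e^{-t}$ [21] shows that, with probability at least $1-1/n$, every row of $\Phi$ has squared norm at most $2s+6\log n$.

Since $n\ge16s$, the bound $\mathbb P(\sigma_{\min}(\Phi)\le\sqrt n-\sqrt s-t)\le e^{-t^2/2}$ [22] shows that $\Phi^T\Phi\succeq nI/4$ with probability at least $1-e^{-n/32}$.

On these two events, for every $\lambda>0$,

$$
\ell_\lambda(w^\circ)\le8s+24\log n<\nu .
$$

Fix $\lambda$. Almost surely, $X$ has full row rank. By the definition of dimension and the continuity of $\ell_\lambda$, the open ball then contains a regular interpolant with $\ell_\lambda\le\nu$. For small $\eta$, it attracts MaSS by Theorem 2.

A run from a uniform initial point therefore has positive probability of staying in the ball with $\sup_t tf(u_t)<\infty$. So, for all large $j$, attempt $j$ survives forever with probability bounded away from zero. The attempts are independent, and almost surely one of them survives. That attempt fits the data within the ball. Theorem 4, applied to each of the countably many attempts with $\bar\nu=\nu$ and $\bar\lambda=\lambda$, completes the proof. ∎
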